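# Parametric multi-terminal problems with related capacities: Minimum cuts, cut-trees and the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $k$ edge capacities of an undirected network vary, $2^k$ Gomory–Hu cut-trees are known to provide all minimum cuts. We study how far this bound can be lowered when each varying capacity is a monotone function of one common parameter. Let $\varphi=(1+\sqrt5)/2$. We prove that $O(\sqrt k\,\varphi^k)$ cuts then suffice for each vertex pair, so that $O(n^2\sqrt k\,\varphi^k)$ cut-trees suffice for a network with $n$ vertices. The base $\varphi$ is optimal: for every even $k\ge4$, a planar network with $k+2$ vertices needs $\lfloor\varphi^k\rfloor$ cuts and $\Omega(\varphi^k/k)$ trees. Its varying capacities are nonlinear, half of them increasing and half decreasing. For linear capacities, with slopes of both signs and $k$ a multiple of 5, we obtain a maximum flow function with at least $6^{k/5}$ pieces.

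*Keywords:* Multi-terminal network flows; Cut-trees; Parametric minimum cuts; Lower bounds

## 1. Introduction

Gomory and Hu [1] proved that one weighted tree, the cut-tree, displays a minimum cut for every vertex pair of an undirected network. The effect of a varying capacity on these cuts was first examined by Elmaghraby [2], and Rado [3] considered several linearly related capacities. Barth, Berthomé, Diallo and Ferreira [4] showed that $2^k$ cut-trees suffice when $k$ capacities vary independently. There is one tree for each way of setting these capacities to zero or to infinity. They asked whether a polynomial algorithm exists when the capacities are related. Later work on updating cut-trees [5] and on sensitivity oracles [6,7] treats one edge change at a time.

For a single vertex pair, two extreme situations are known (see [8] for a survey). If only edges at the source and at the sink vary, the former increasing and the latter decreasing, then the minimum cuts are nested [9,10]. With arbitrary linear capacities, Carstensen [11] and Mulmuley [12] obtained exponentially many minimum cuts. Two parameters allow this even for monotone edges at the source and the sink [13]. A polynomial list of cuts therefore cannot be expected, and the remaining question is whether relating the capacities saves anything on $2^k$.

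Some assumption on the relation is needed, since an arbitrary curve can pass through any finite set of capacity vectors. We assume only that each capacity is a monotone function of the parameter. This covers all linear relations, as well as any schedule in which some links are gradually reinforced while others are phased out.

Our main result is that the base 2 is then replaced by exactly the golden ratio $\varphi\approx1.618$. We first construct, for even $k$, a network in which one vertex pair needs $\lfloor\varphi^k\rfloor$ cuts. It uses nonlinear capacities that vary in both directions. We then show that this example is nearly extremal. In any network, the cuts needed by a pair fall into $k+1$ levels. Each level has at most $\lfloor\varphi^k\rfloor$ members, and the total is $O(\sqrt k\,\varphi^k)$. We know of no earlier bound $O(c^k)$ with $c<2$ for arbitrarily placed parametric edges, even with linear capacities.

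It follows that $\varphi^{k+o(k)}$ cut-trees suffice whenever $n=2^{o(k)}$, which is the range where $2^k$ is superpolynomial in $n$. No smaller base is possible. The proof also reduces the problem for one pair to $O(k\varphi^k)$ problems with nested cuts.

Our last contribution concerns linear capacities, for which we do not determine the exact base. Parametric edges at the source and the sink cannot give a base larger than $\sqrt2$. We show that other edges give at least $6^{1/5}>1.43$.

The golden ratio also appears in the upper bound of Fomin and Villanger [14] on the number of minimal separators of a graph (see also [15]). We borrow their idea of balancing the two sides of a separation. Their proof grows a connected set inside a fixed graph, whereas ours uses the nesting of cuts along the parameter. The counting with a random set is the one familiar from Tuza's set-pair inequality [16].

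Section 2 fixes the notation. Section 3 contains the example and the upper bound for one pair. Section 4 applies them to cut-trees and to computation. Section 5 treats linear capacities, and Section 6 lists open problems.

## 2. Definitions

### 2.1. Networks with related capacities

Let $G=(V,E)$ be an undirected network with $n$ vertices and nonnegative capacities. Parallel edges are allowed. The *parametric edges* $e_1,\dots,e_k$ have capacities $c_1(\lambda),\dots,c_k(\lambda)$, where $\lambda$ ranges over a closed bounded interval. All other capacities are fixed. We write $[k]=\{1,\dots,k\}$.

**Definition 1.** The capacities are *monotonically related* if $[k]$ is partitioned into sets $I$ and $D$ such that $c_i$ is nondecreasing for $i\in I$ and nonincreasing for $i\in D$. They are *linearly related* in the special case where every $c_i$ is affine.

An *$(s,t)$-cut* is a set $X\subseteq V$ with $s\in X$ and $t\notin X$. Let $n_i(X)\in\{0,1,2\}$ be the number of ends of $e_i$ in $X$. The *signature* and the *level* of $X$ are
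$$\sigma(X)=\{i: n_i(X)=1\},\qquad \ell(X)=|I\setminus\sigma(X)|+|D\cap\sigma(X)|.$$
The capacity of $X$ is
$$c^\lambda(X)=c_0(X)+\sum_{i\in\sigma(X)}c_i(\lambda),$$
where $c_0(X)$ is the contribution of the fixed edges. Its minimum over all $(s,t)$-cuts is the maximum flow value $f^\lambda_{s,t}$.

Cut capacities are submodular. Hence, for each $\lambda$, one minimum $(s,t)$-cut is contained in all the others. We denote this smallest minimum cut by $X^\lambda$, and we call the sets $X^\lambda$ the *canonical cuts* of the pair $(s,t)$.

**Lemma 2.** *Two canonical cuts of a pair that have the same signature are equal.*

**Proof.** If $X^\lambda$ and $X^\mu$ have the same signature, the difference of their capacities does not depend on the parameter. It is nonpositive at $\lambda$ and nonnegative at $\mu$, so it is zero. Both cuts are thus minimum at both values, and each is contained in the other. □

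### 2.2. Extremal cut-trees

A tree on $V$ *displays* a cut if deleting one of its edges leaves the two sides of that cut. A cut-tree of a network displays a minimum cut for each vertex pair and gives its capacity [1].

**Definition 3.** A set of trees on $V$ *covers* $G$ if, for every $\lambda$ and every pair $s,t$, one of the trees displays a minimum $(s,t)$-cut at $\lambda$.

The trees in this definition are arbitrary, so our lower bounds do not depend on how they are obtained.

Fix a constant $M$ that exceeds the total capacity of $G$ for all $\lambda$. It plays the role of infinity. For $S\subseteq[k]$, let $G^S$ be the network in which $e_i$ has capacity $0$ for $i\in S$ and capacity $M$ for $i\notin S$. Let $GH^S$ be a cut-tree of $G^S$, and let $f^S_{s,t}$ be its maximum flow values. These are the $2^k$ *extremal cut-trees* of [4, Theorem 13], which rests on the formula
$$f^\lambda_{s,t}=\min_{S\subseteq[k]}\Big(f^S_{s,t}+\sum_{i\in S}c_i(\lambda)\Big).\tag{1}$$
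We need to know which terms attain the minimum.

**Lemma 4.** *Eq. (1) holds, and the signature of any minimum $(s,t)$-cut at $\lambda$ attains the minimum. If $S$ attains the minimum, then every minimum $(s,t)$-cut $Y$ of $G^S$ is a minimum cut of $G$ at $\lambda$. If moreover all $c_i(\lambda)$ are positive, then $\sigma(Y)=S$.*

**Proof.** For any $S$ and any minimum $(s,t)$-cut $Y$ of $G^S$,
$$f^S_{s,t}+\sum_{i\in S}c_i(\lambda)=c^\lambda(Y)+\sum_{i\in\sigma(Y)\setminus S}\big(M-c_i(\lambda)\big)+\sum_{i\in S\setminus\sigma(Y)}c_i(\lambda).$$
So every term of Eq. (1) is at least $f^\lambda_{s,t}$, and equality has the stated consequences. If $S=\sigma(X)$ for a minimum cut $X$, then $f^S_{s,t}\le c_0(X)$, and equality holds. □

## 3. Effect of related capacities on a single vertex pair

### 3.1. A network with $\lfloor\varphi^k\rfloor$ minimum cuts

Let $k\ge4$ be even. The network $B_k$ consists of a cycle $v_1,\dots,v_k$ and two further vertices $s$ and $t$. Each odd-numbered vertex is joined to $s$, and each even-numbered vertex to $t$, by an edge of capacity 2. The parametric edges are the cycle edges $e_i=[v_i,v_{i+1}]$, where $v_{k+1}=v_1$. For $\lambda\in[0,1]$ we set
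$$c_i(\lambda)=1+\gamma_i(\lambda),\qquad \gamma_i(\lambda)=(-1)^i\,\frac\lambda4+\varepsilon\sin(2^i\pi\lambda),\qquad \varepsilon=2^{-k-4}.$$

These capacities are positive. The derivative of the sine term is at most $\pi/16<1/4$ in absolute value. So $c_i$ is strictly increasing for even $i$ and strictly decreasing for odd $i$. The network is planar, since $s$ can be drawn inside the cycle and $t$ outside.

We use the classical correspondence between minimum cuts and independent sets of a bipartite graph [17,18]. The linear terms make the capacities monotone, but they cancel on every cut that comes from an independent set. The small oscillating terms are then free to select any of these cuts.

**Theorem 5.** *In $B_k$, the pair $(s,t)$ has exactly $\lfloor\varphi^k\rfloor$ canonical cuts, all of level $k/2$. For each of their signatures $S$, there is a value $\lambda_S$ at which every minimum $(s,t)$-cut has signature $S$. If $S\ne\emptyset$, the minimum cut at $\lambda_S$ is unique.*

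**Proof.** For an $(s,t)$-cut $X$, let $J$ consist of the odd vertices outside $X$ and the even vertices inside $X$. This is a bijection between $(s,t)$-cuts and sets of cycle vertices.

Split the capacity of each fixed edge equally between the two cycle edges that it meets. The edge $e_i$ then accounts for $1+\gamma_i$, $1$ or $3+\gamma_i$, according as it has zero, one or two ends in $J$. It crosses $X$ in the first and third cases. Hence
$$c^\lambda(X)=k+2b+\sum_{i\in\sigma(X)}\gamma_i(\lambda),$$
where $b$ is the number of cycle edges with both ends in $J$. Write $b=b_{\rm even}+b_{\rm odd}$ according to the parity of their indices.

The even edges form a perfect matching of the cycle, so $k/2-|J|+b_{\rm even}$ of them have no end in $J$. Thus $\sigma(X)$ contains $k/2-|J|+2b_{\rm even}$ even indices. Likewise, it contains $k/2-|J|+2b_{\rm odd}$ odd indices. Consequently,
$$c^\lambda(X)=k+2b+\frac\lambda2\,(b_{\rm even}-b_{\rm odd})+\varepsilon\sum_{i\in\sigma(X)}\sin(2^i\pi\lambda).\tag{2}$$

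This is at least $k+\frac32-\varepsilon k$ if $b\ge1$, and at most $k+\varepsilon k$ if $b=0$. As $\varepsilon k\le 1/64$, every minimum cut has $b=0$, which means that $J$ is independent. Its signature then has equally many even and odd indices, so its level is $k/2$.

Conversely, let $S$ be the signature arising from some independent set, and put
$$\lambda_S=\sum_{i\in S}2^{-i}+2^{-k-1}.$$
The number $\sin(2^i\pi\lambda_S)$ is negative for $i\in S$ and positive for $i\in[k]\setminus S$. So $S$ is the only subset of $[k]$ that minimizes the last sum in Eq. (2). Every minimum cut at $\lambda_S$ therefore has signature $S$.

It remains to count these signatures. For independent $J$, an edge in the signature has no end in $J$, and every other cycle edge has exactly one. Starting from an edge of the signature and walking around the cycle, we see that a nonempty signature determines $J$. The empty signature arises from exactly two sets, the odd vertices and the even vertices.

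The number of independent sets of the cycle is
$$\operatorname{tr}\begin{pmatrix}1&1\\1&0\end{pmatrix}^{k}=\varphi^k+\varphi^{-k}=\lfloor\varphi^k\rfloor+1.$$
There are thus $\lfloor\varphi^k\rfloor$ signatures, and Lemma 2 completes the proof. □

### 3.2. Auxiliary networks with nested cuts

We now fix any network with monotonically related capacities, and a pair $(s,t)$. The extremal networks either delete a parametric edge or make it infinite. We replace deletion by a different operation.

For $Z\subseteq[k]$, the network $G_Z$ is obtained by treating each parametric edge $e_i=[u,v]$ as follows, and discarding loops:

- if $i\notin Z$, give $e_i$ the capacity $M$;
- if $i\in Z\cap I$, replace $e_i$ by $[u,t]$ and $[v,t]$, each of capacity $c_i(\lambda)$;
- if $i\in Z\cap D$, replace $e_i$ by $[s,u]$ and $[s,v]$, each of capacity $c_i(\lambda)$.

The capacity of an $(s,t)$-cut in $G_Z$ is
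$$g^\lambda(X)=c_0(X)+M\,|\sigma(X)\setminus Z|+\sum_{i\in Z\cap I}c_i(\lambda)\,n_i(X)+\sum_{i\in Z\cap D}c_i(\lambda)\,\big(2-n_i(X)\big).\tag{3}$$
The *mirror* network $G'_Z$ is defined in the same way, with $I$ and $D$ exchanged.

The next lemma is the nesting property of [9,10]. We recall its proof.

**Lemma 6.** *Let $\lambda<\mu$, and let $X$ and $Y$ be the smallest minimum $(s,t)$-cuts of $G_Z$ at $\lambda$ and $\mu$ respectively. Then $Y\subseteq X$. In $G'_Z$ the inclusion is reversed.*

**Proof.** By submodularity and the optimality of $X$,
$$g^\lambda(X\cap Y)\le g^\lambda(X)+g^\lambda(Y)-g^\lambda(X\cup Y)\le g^\lambda(Y).$$
By Eq. (3), the set function $g^\mu-g^\lambda$ is nondecreasing under inclusion. Hence $g^\mu(X\cap Y)\le g^\mu(Y)$, and the choice of $Y$ gives $Y\subseteq X$. For $G'_Z$, reverse the direction of the parameter, which exchanges $I$ and $D$. □

For a cut $X$, we divide the indices outside $\sigma(X)$ into two sets:
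$$P(X)=\{i\in I:n_i(X)=2\}\cup\{i\in D:n_i(X)=0\},$$
$$Q(X)=\{i\in I:n_i(X)=0\}\cup\{i\in D:n_i(X)=2\}.$$
We say that $G_Z$ *fits* $X$ if $\sigma(X)\subseteq Z$ and $Z\cap P(X)=\emptyset$. Similarly, $G'_Z$ *fits* $X$ if $\sigma(X)\subseteq Z$ and $Z\cap Q(X)=\emptyset$.

**Lemma 7.** *Let $H$ be one of the networks $G_Z$ and $G'_Z$.*

(1) *Every $(s,t)$-cut has at least the same capacity in $H$ as in $G$, with equality if $H$ fits it.*

(2) *If $H$ fits $X^\lambda$, then $X^\lambda$ is the smallest minimum $(s,t)$-cut of $H$ at $\lambda$.*

(3) *$H$ fits at most one canonical cut of each level.*

**Proof.** Reversing the parameter exchanges $I$ with $D$, $P$ with $Q$, and level $\ell$ with level $k-\ell$. It preserves the set of canonical cuts. We may therefore assume that $H=G_Z$.

Statement (1) follows by comparing Eq. (3) with $c^\lambda$ term by term.

For (2), every $(s,t)$-cut $Y$ satisfies
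$$g^\lambda(Y)\ge c^\lambda(Y)\ge c^\lambda(X^\lambda)=g^\lambda(X^\lambda).$$
So $X^\lambda$ is minimum in $H$. Any other minimum cut of $H$ is also minimum in $G$, and hence contains $X^\lambda$.

For (3), suppose that $H$ fits $X=X^\lambda$ and $Y=X^\mu$, with $\lambda<\mu$. By (2) and Lemma 6, $Y\subseteq X$. Both signatures are contained in $Z$.

- For $i\in Z\cap I$ we have $n_i(Y)\le n_i(X)\le1$. Hence $\sigma(Y)\cap I\subseteq\sigma(X)\cap I$.
- For $i\in Z\cap D$ we have $n_i(X)\ge n_i(Y)\ge1$. Hence $\sigma(X)\cap D\subseteq\sigma(Y)\cap D$.

If the two levels are equal, both inclusions are equalities. Then $X=Y$ by Lemma 2. □

### 3.3. The number of minimum cuts

**Theorem 8.** *In a network with $k\ge1$ monotonically related capacities, every pair has at most $\lfloor\varphi^k\rfloor$ canonical cuts of each level, and $O(\sqrt k\,\varphi^k)$ canonical cuts in total. The first bound is attained for every even $k\ge4$.*

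**Proof.** Choose $Z$ at random, including each $i$ independently with probability $p_i$. For a cut $X$, let $p(X)$ and $p'(X)$ be the probabilities that $G_Z$ and $G'_Z$, respectively, fit $X$. Since $\sigma(X)$, $P(X)$ and $Q(X)$ partition $[k]$,
$$\sqrt{p(X)\,p'(X)}=\prod_{i\in\sigma(X)}p_i\prod_{i\notin\sigma(X)}\sqrt{1-p_i}.\tag{4}$$

Let $N_\ell$ be the number of canonical cuts of level $\ell$. By Lemma 7(3), the events "$G_Z$ fits $X$" are disjoint as $X$ ranges over these cuts, and so are the events "$G'_Z$ fits $X$". Summing over these cuts gives
$$\sum_X\sqrt{p(X)\,p'(X)}\le\sum_X\frac{p(X)+p'(X)}2\le1.\tag{5}$$

Take $p_i=1/\varphi$ for all $i$. Then $\sqrt{1-p_i}=1/\varphi$, so Eq. (4) equals $\varphi^{-k}$ for every cut. This proves $N_\ell\le\varphi^k$. Theorem 5 shows that $\lfloor\varphi^k\rfloor$ is attained.

The total is thus at most $(k+1)\varphi^k$. To improve this, we vary the probabilities. For $z>0$, let $h(z)=(1+\sqrt{1+4z^2})/2$, so that $\sqrt{1-1/h(z)}=z/h(z)$. Take $p_i=1/h(z)$ for $i\in I$ and $p_i=1/h(1/z)$ for $i\in D$. Eq. (4) now equals $z^{\ell(X)}/A(z)$, where
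$$A(z)=h(z)^{|I|}\,\big(z\,h(1/z)\big)^{|D|}.$$
By Eq. (5), $N_\ell\le A(z)\,z^{-\ell}$.

The function $\theta\mapsto\ln A(e^\theta)$ is a sum of $k$ terms, each of which is one of two fixed smooth functions. Let $\ell_0$ be its derivative at $0$. Taylor's formula gives an absolute constant $C$ such that
$$\ln A(e^\theta)\le k\ln\varphi+\ell_0\theta+Ck\theta^2\qquad(|\theta|\le1).$$
Choosing $\theta=\pm1/\sqrt k$, with the sign of $\ell-\ell_0$, we obtain
$$N_\ell\le e^C\varphi^k\,e^{-|\ell-\ell_0|/\sqrt k}.$$
The sum over all $\ell$ is $O(\sqrt k\,\varphi^k)$. □

Note that monotonicity cannot be dropped. Join $s$ to $t$ by $k$ disjoint paths of length two, the $i$-th with capacities $2$ and $2+\sin(2^i\pi\lambda)$. Each of the $2^k$ cuts is then the unique minimum cut for some $\lambda$.

## 4. Applications

### 4.1. The number of cut-trees

**Theorem 9.**

(1) *Let $G$ have $n$ vertices and $k\ge1$ monotonically related capacities. For each pair, Eq. (1) remains valid for all $\lambda$ when restricted to a suitable set of $O(\sqrt k\,\varphi^k)$ terms. Moreover, $O(n^2\sqrt k\,\varphi^k)$ extremal cut-trees cover $G$.*

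(2) *For even $k\ge4$, the pair $(s,t)$ of $B_k$ needs $\lfloor\varphi^k\rfloor$ terms in Eq. (1). Every set of trees that covers $B_k$ has at least $(\lfloor\varphi^k\rfloor-1)/(k+1)$ members.*

**Proof.** For (1), keep for each pair the signatures $S$ of its canonical cuts. Theorem 8 bounds their number. By Lemma 4, one of them attains the minimum at any given $\lambda$, and the corresponding tree $GH^S$ displays a minimum cut for that pair. Now take the union over all pairs.

For (2), Theorem 5 and Lemma 4 show that $S$ is the only term attaining the minimum at $\lambda_S$. Furthermore, $\lfloor\varphi^k\rfloor-1$ different cuts are unique minimum $(s,t)$-cuts, and each must be displayed. A tree on $k+2$ vertices displays at most $k+1$ of them. □

### 4.2. Computing the minimum cuts

The trees in Theorem 9 depend on the network. By contrast, the sets $Z$ that index the auxiliary networks can be chosen once and for all.

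**Proposition 10.** *For each $k\ge1$ there is a family $\mathcal Z$ of at most $\lceil2k\varphi^k\rceil$ subsets of $[k]$ with the following property. For every network with $k$ monotonically related capacities, every pair $(s,t)$ and every $\lambda$, the value $f^\lambda_{s,t}$ is the least of the maximum flow values of the networks $G_Z$ and $G'_Z$, $Z\in\mathcal Z$. Moreover, $X^\lambda$ is the smallest minimum cut of one of them.*

**Proof.** Draw $\lceil2k\varphi^k\rceil$ sets independently, each containing each index independently with probability $1/\varphi$. Fix an ordered partition $(\sigma,P,Q)$ of $[k]$. As in Eq. (4), a single set contains $\sigma$ and avoids at least one of $P$ and $Q$ with probability at least $\varphi^{-k}$. All the sets fail with probability at most $e^{-2k}$.

There are $3^k$ partitions. So, with probability at least $1-(3/e^2)^k>0$, every cut of every network is fitted by some $G_Z$ or $G'_Z$ with $Z\in\mathcal Z$. Lemma 7 gives the result. □

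Thus the problem for one pair reduces to $O(k\varphi^k)$ problems of the nested type studied in [10]. This number is optimal up to a factor $O(k^2)$, because a nested family of $(s,t)$-cuts in $B_k$ has at most $k+1$ members.

**Proposition 11.** *If $k\ge1$ capacities are linearly related, all the functions $\lambda\mapsto f^\lambda_{s,t}$, with a minimum cut for each linear piece, can be found deterministically by $O(n^2\sqrt k\,\varphi^k)$ maximum flow computations.*

**Proof.** Each function is the lower envelope of the capacities of the canonical cuts. These capacities are affine, so the function has $O(\sqrt k\,\varphi^k)$ pieces by Theorem 8. The method of Eisner and Severance [19] constructs a lower envelope of lines with $q$ pieces from $O(q)$ queries, each of which returns an optimal line at a given $\lambda$. Here a query is one maximum flow computation. □

For comparison, building all the extremal cut-trees as in [4] takes $(n-1)2^k$ such computations.

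## 5. Linearly related capacities

Suppose first that every parametric edge is incident to $s$ or $t$. Divide these edges into two groups. The first consists of the nondecreasing edges at $t$ and the nonincreasing edges at $s$, and the second consists of the rest. Once the sides of the ends of the smaller group are fixed, the argument of Lemma 6 shows that the canonical cuts are nested. There are thus at most $(k+1)2^{k/2}$ canonical cuts.

We show that linear capacities on other edges give exponentially more. The recursion follows the pattern of [11,12], where each step doubles the number of cuts by adding two vertices. Our step multiplies it by six by adding five parametric edges.

A *model with $k$ pairs* consists of:

- a finite set of 0–1 variables, containing $k$ disjoint pairs $(u_i,v_i)$;
- a multilinear polynomial $F$ of degree at most two whose quadratic coefficients are nonpositive;
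- real numbers $d_1,\dots,d_k$.

An assignment $x$ is *feasible* if $v_i\le u_i$ for all $i$. Its *slope* is $d(x)=\sum_i d_i(u_i-v_i)$. The *value* of the model at $\lambda$ is the minimum of $F(x)+\lambda d(x)$ over all feasible $x$.

The next lemma adapts the standard representation of such polynomials by cuts [20].

**Lemma 12.** *Given a model with $k$ pairs and $\nu$ variables, and a closed bounded interval, there is a network with $\nu+2$ vertices and $k$ linearly related capacities in which $f^\lambda_{s,t}$ equals the value of the model plus a constant on that interval.*

**Proof.** Take one vertex for each variable, together with $s$ and $t$. Identify an assignment with the cut formed by $s$ and the variables equal to 1.

Let $C$ be a large constant. Since $-xy=(|x-y|-x-y)/2$ for 0–1 variables, the polynomial $F-C\sum_i(u_i-v_i)$ is a constant plus a nonnegative combination of terms $|x-y|$, $x$ and $1-x$. Represent these terms by fixed edges $[x,y]$, $[x,t]$ and $[s,x]$ respectively. Add the parametric edges $[u_i,v_i]$ with capacities $C+\lambda d_i$.

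Up to a constant, the capacity of a cut is
$$F(x)+\lambda\sum_i d_i\,|u_i-v_i|+2C\,|\{i:v_i>u_i\}|.$$
For large $C$, the parametric capacities are positive and all minimum cuts are feasible throughout the interval. On feasible assignments the expression equals $F(x)+\lambda d(x)$. □

**Lemma 13.** *There is a model with five pairs and no other variables that has feasible assignments $x^1,\dots,x^6$ with the following properties.*

(1) *They have distinct slopes, and no two of them are comparable coordinatewise.*

(2) *With $\lambda_j=100^{2j-1}$, the assignment $x^j$ is the unique optimal one whenever $|\lambda-\lambda_j|\le1$.*

**Proof.** Encode a feasible assignment by the word $w\in\{0,1,2\}^5$ with $w_i=u_i+v_i$. This encoding preserves the coordinatewise order. Let
$$(d_1,\dots,d_5)=(11,\,6,\,2,\,-4,\,1),$$
so that the slope of $w$ is the sum of the $d_i$ with $w_i=1$. Consider the five rules

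- (i) $w_2=2\Rightarrow w_4=2$;
- (ii) $w_5=2\Rightarrow w_3\ge1$;
- (iii) $w_4\ge1\Rightarrow w_1\ge1$;
- (iv) $w_1=2\Rightarrow w_3\ge1$;
- (v) $w_5=2\Rightarrow w_2\ge1$.

The table gives the word $w^j$ that encodes $x^j$. Let $R_j$ consist of (i)–(v) and the additional rules in row $j$, where an equality counts as two inequalities.

| $j$ | $w^j$ | slope | additional rules |
|---|---|---|---|
| 1 | 11121 | 20 | $w=w^1$ |
| 2 | 11112 | 15 | $w_1=w_2=w_3=1,\ w_5\ge1$ |
| 3 | 12021 | 12 | $w_1=1,\ w_2\ge1,\ w_3\le1,\ w_5\ge1$ |
| 4 | 01202 | 6 | $w_1\le1,\ w_2\ge1,\ w_5\ge1$ |
| 5 | 20111 | −1 | $w_5\ge1,\ \ w_3=2\Rightarrow w_2\ge1$ |
| 6 | 20210 | −4 | none |

We first check incomparability. For $w^2$ and $w^1$, look at coordinates 4 and 5. For $w^3$ and an earlier word, look at coordinates 2 and 3. For $w^4$ and an earlier word, look at coordinates 1 and 3. For $w^5$ or $w^6$ and one of the first four words, look at coordinates 1 and 2. For $w^6$ and $w^5$, look at coordinates 3 and 5. This proves (1).

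By inspection, the words $w^1,\dots,w^j$ satisfy $R_j$. We claim that $w^j$ is the unique word of least slope among those satisfying $R_j$.

- For $j=1,2$ this is immediate.
- For $j=3$, coordinates 2 and 4 contribute at least 2 if $w_2=1$. Otherwise $w_2=w_4=2$ by (i), and they contribute 0. By (ii), the pair $(w_3,w_5)$ is $(0,1)$, $(1,2)$ or $(1,1)$, and it contributes 1, 2 or 3 respectively.
- For $j=4$, the slope is at least 7 if $w_1=1$. If $w_1=0$, then $w_4=0$ by (iii) and $w_2=1$ by (i), so the slope is at least 6. Equality forces $w_5=2$, and then $w_3=2$ by (ii).
- For $j=5,6$, a negative slope requires $w_4=1$ and $w_1,w_2\ne1$. Rules (iii), (i), (iv) and (v) then give $w_1=2$, $w_2=0$, $w_3\ge1$ and $w_5\le1$. Under $R_5$ this forces $w_3=w_5=1$. Under $R_6$ the unique best choice is $w_3=2$, $w_5=0$.

Since $u_i=1$ means $w_i\ge1$ and $v_i=1$ means $w_i=2$, the indicator that a rule is violated is either zero or of the form $x$, $1-x$ or $x(1-y)$. We may therefore take
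$$F(w)=\sum_{l=1}^6 100\,\lambda_l\cdot(\text{number of rules of }R_l\text{ violated by }w).$$
Each $R_l$ has at most 20 rules, and $w^j$ satisfies $R_l$ for all $l\ge j$. Hence
$$F(w^j)\le20\sum_{l<j}100^{2l}<\lambda_j/4.$$

Let $|\lambda-\lambda_j|\le1$ and $w\ne w^j$. If $w$ satisfies $R_j$, then $d(w)\ge d(w^j)+1$, so
$$F(w)+\lambda\big(d(w)-d(w^j)\big)\ge\lambda>\lambda_j/4.$$
Otherwise the left side is at least $100\lambda_j-24\lambda>\lambda_j/4$, because all slopes lie in $[-4,20]$. In both cases $w$ is strictly worse than $w^j$. This proves (2). □

**Lemma 14.** *If the value of some model has $N$ linear pieces, then there is a model with 16 more variables and 5 more pairs whose value has at least $6N$ linear pieces.*

**Proof.** Let the given model have variables $y$, polynomial $F'$, slope $d'(y)=\sum_z a_zy_z$ and value $\Phi'$. By scaling $d'$, we may assume that all breakpoints of $\Phi'$ lie in $(-1,1)$. Add the ten variables $x$ of Lemma 13, with polynomial $F$ and slope $d$, and six variables $q_1,\dots,q_6$.

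Choose $K\ge0$ with $K\ge\lambda_j|a_z|$ for all $j$ and $z$. Put
$$L_j(y)=1+\sum_z(K+\lambda_ja_z)\,y_z\ \ge1,$$
and choose $K'$ larger than every $L_j(y)$. Define
$$W(x,q,y)=K\sum_zy_z+\sum_{j=1}^6q_j\Big(K'\sum_{r:\,x^j_r=1}(1-x_r)-L_j(y)\Big).$$
All quadratic coefficients of $W$ are nonpositive.

Suppose that $x=x^j$. The coefficient of $q_j$ is $-L_j(y)<0$. For $l\ne j$, incomparability shows that the coefficient of $q_l$ is at least $K'-L_l(y)>0$. Therefore
$$\min_qW(x^j,q,y)=-1-\lambda_jd'(y).\tag{6}$$

The new model has polynomial $F+\eta(W+F')$ and slope $d+\eta d'$, where $\eta>0$. By Lemma 13(2) and compactness, if $\eta$ is small enough, then every optimal assignment has $x=x^j$ whenever $|\lambda-\lambda_j|\le1$. By Eq. (6), the value on that interval is
$$F(x^j)+\lambda\,d(x^j)+\eta\,\big(\Phi'(\lambda-\lambda_j)-1\big).$$
It has $N$ pieces. The six numbers $d(x^j)$ are distinct, so for small $\eta$ the slopes of the resulting $6N$ pieces are all distinct. □

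**Theorem 15.** *For every $r\ge1$, there is a network with $16r+2$ vertices and $k=5r$ linearly related capacities, with slopes of both signs, in which $\lambda\mapsto f^\lambda_{s,t}$ has at least $6^{k/5}$ linear pieces. Every set of trees that covers this network has at least $6^{k/5}/(16r+1)$ members.*

**Proof.** Start from the empty model, whose value has one piece, and apply Lemma 14 $r$ times. Then apply Lemma 12 on an interval that contains all breakpoints in its interior.

Cut capacities are affine in $\lambda$. So each piece must lie on the capacity line of some displayed cut, and different pieces need different cuts. A tree displays at most $16r+1$ different $(s,t)$-cuts. □

## 6. Open problems

Four questions remain.

First, the base for linearly related capacities lies between $6^{1/5}$ and $\varphi$. What is its value?

Second, what is the base when all capacities increase, as in the updating procedure of [4, Section 5]? It is at most $\varphi$ by Theorem 8. It is at least $3^{1/3}$, as shown by $k/3$ disjoint $s$–$t$ paths of three parametric edges: any choice of one edge per path becomes the unique minimum cut once the other capacities have been raised enough. This question seems close to the problem of counting minimal separators [14,15].

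Third, can the factor $\sqrt k$ be removed from Theorem 8?

Finally, do $n\,k^{O(1)}\varphi^k$ cuts suffice for all pairs together? This would carry the saving of Gomory and Hu, from $\binom n2$ cuts to $n-1$, over to monotonically related capacities.
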